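\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{\lvert #1\rangle}

\begin{document}

\title{Decision Graphs for Decision Rule Systems: A Superpolynomial Quantum Speedup for Total Functions under Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of decision rules can be transformed into a decision tree of minimum depth or into a small acyclic decision graph. Durdymyradov and Moshkov left open the problem of making the depth and the number of nodes small at the same time. We show that the answer can depend on whether the graph is classical or quantum. For every $\varepsilon\in(0,1/2)$, we exhibit systems with $n=h^{\Theta(\log h)}$ binary attributes, where $h$ is the minimum depth of a decision tree that finds a realizable rule or shows that there is none. The total Boolean function ``some rule is realizable'' is computed without error by $h^{1+\varepsilon}$ quantum queries on $O(\log^3h)$ qubits. Every bounded-error randomized decision graph for it with at most $2^{h^{1-\varepsilon}}$ nodes has depth at least $n/h^{\varepsilon}$. Thus the polynomial relation between classical and quantum query complexity of total functions fails under a memory bound, even with unrestricted access to the input. All models are nonuniform, and time is measured by the number of queries.
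\end{abstract}

{\it Keywords}: decision rule system, acyclic decision graph, branching program, quantum query complexity.

\section{Introduction}\label{S1}

In this paper, we compare classical and quantum decision graphs that recognize whether a given rule system contains a rule realizable for the input, that is, a rule with a true left-hand side. The depth of such a graph is the number of queries, and the logarithm of the number of its nodes is the amount of memory.

Our starting point is the work of Durdymyradov and Moshkov \cite{DM23}. They showed that a decision tree searching for a realizable rule may need exponentially many nodes. An acyclic decision graph that checks the rules one after another has linear size, but its depth can be large. They left the simultaneous minimization of the two parameters for future study.

If only the depth matters, then the choice of the model makes little difference. For total Boolean functions, the minimum depths of deterministic, nondeterministic (for both values), randomized, and quantum decision trees are polynomially related \cite{BBCMW01,BI87,Nisan91}. In particular, the deterministic depth is at most of the order of the fourth power of the quantum depth \cite{ABKRT21}. This is the reason why superpolynomial quantum query speedups are sought among problems with a promise. However, the classical algorithms behind these relations remember the answers to all their queries. The problem from \cite{DM23} suggests asking whether the relations survive when the number of nodes is restricted too.

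We prove that the relation between the quantum and classical models does not survive. For every $\varepsilon\in(0,1/2)$, there are systems $S$ with arbitrarily large minimum tree depth $h$, with $n=h^{\Theta(\log h)}$ attributes, and with rules of length at most $h^\varepsilon$, for which the following holds (Theorem \ref{T4}).

\begin{itemize}
\item The existence of a realizable rule is recognized on every input, without error, by a quantum decision graph of depth at most $h^{1+\varepsilon}$ on $O(\log^3h)$ qubits. If bounded error is allowed, then the depth $h^{1/2+\varepsilon}$ is enough. The size of these graphs is polynomial in the size of $S$.

\item Every bounded-error randomized decision graph for the same function with at most $2^{h^{1-\varepsilon}}$ nodes has depth at least $n/h^{\varepsilon}$.
\end{itemize}

In terms of $n$, this is $n^{o(1)}$ quantum queries against $n^{1-o(1)}$ classical ones. The bound on the number of nodes cannot be raised much, since an optimal decision tree has fewer than $2^{h+1}$ nodes. With only $O(\log n)$ qubits and polynomially many rules, we obtain the gap $n^\varepsilon$ against $n^{1-\varepsilon}$ (Theorem \ref{T5}). The rule systems use an expander whose existence is proved by a probabilistic argument. As usual for decision graphs, the operations between queries are arbitrary and are not counted.

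The closest earlier results belong to three directions.

\begin{itemize}
\item Quantum advantage with restricted access to the input. Exponential savings of memory are known for online algorithms \cite{LeGall06}, read-once branching programs \cite{Sauerhoff05}, and data streams \cite{BDJ26,Zhao26}. The classical bounds in these works depend on the restriction on rereading the input.

\item Quantum advantage for automata and Turing machines with sequential access and sublogarithmic memory \cite{AW02,Say26}. Such a machine cannot store the index of an attribute.

\item Query--memory tradeoffs for problems with short outputs. Hao, Huang, and Liu \cite{HHL26}, related to earlier work of Dinur \cite{Dinur20}, proved polynomial gaps between bounded and unbounded memory and proposed further nesting as a way to enlarge them. Gao, Ji, and Xie \cite{GJX26} found a total function whose polynomial quantum advantage disappears in small memory. We show the opposite effect.
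\end{itemize}

To our knowledge, no superpolynomial quantum speedup for a total function was known against memory-bounded algorithms with unrestricted access to the input.

Our function asks whether one of a sequence of promises is violated. The input is divided into levels. Each level contains many instances of a promise problem, and their answers are the addresses at which the next level is stored. Every instance is spread over many addresses. A quantum algorithm recomputes an address with a constant number of accesses to the previous level. A classical algorithm that cannot store the addresses needs polynomially many accesses, even in the amortized sense. These factors multiply from level to level. The cost of verifying the promises does not multiply: each promise is checked only once, and during this check all earlier promises may be assumed. This makes the function total at a polynomial price.

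Several ingredients are borrowed. The promise problem is the hidden linear structure problem of de Beaudrap, Cleve, and Watrous \cite{BCW02}. The recursion resembles recursive Fourier sampling \cite{BV97}, and answers are used as addresses in cheat sheets \cite{ABK16}. The lower bound combines the division of a computation into segments \cite{BC82}, the idea that a query to an unpredictable address proves knowledge of this address \cite{DNW05,HHL26}, and the level-by-level counting known from pebbling \cite{LT82}.

The paper has eight sections. Section \ref{S2} contains definitions, and Section \ref{S3} contains auxiliary statements. The rule systems are described in Section \ref{S4} and the quantum graphs in Section \ref{S5}. Section \ref{S6} is devoted to the lower bound. The two models are compared in Section \ref{S7}, and Section \ref{S8} concludes the paper.

\section{Main Definitions and Notation}\label{S2}

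In this section, we adapt the notation of \cite{DM23} to binary attributes and define randomized and quantum graphs. Logarithms are to the base 2, and $[M]=\{1,\ldots,M\}$.

\subsection{Decision Rule Systems}

\begin{definition}
A \emph{decision rule} is an expression
\[
(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_k}=\delta_k)\rightarrow\sigma
\]
with pairwise different attributes $a_{i_1},\ldots,a_{i_k}$, values $\delta_1,\ldots,\delta_k\in\{0,1\}$, and a decision $\sigma$. The number $k$ is its \emph{length}. A \emph{decision rule system} $S$ is a finite nonempty set of rules.
\end{definition}

We write $n(S)$ for the number of attributes in $S$ and $d(S)$ for the maximum length of a rule. In our systems, every attribute occurs with both values and every decision is equal to 1. An input is a tuple $\bar\delta\in\{0,1\}^{n(S)}$ of attribute values. A rule is \emph{realizable} for $\bar\delta$ if its left-hand side is true on $\bar\delta$.

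\begin{definition}
The problem $SR(S)$ (Some Rules) is to find, for a given tuple, a set of realizable rules that is empty only if no rule is realizable. The total Boolean function $f_S$ is equal to 1 on a tuple if and only if some rule from $S$ is realizable for it.
\end{definition}

Since there is only one decision, $SR(S)$ coincides with the problem All Decisions from \cite{DM23}.

\subsection{Decision Trees and Decision Graphs}

\begin{definition}
An \emph{acyclic decision graph} (a branching program) is a finite directed acyclic graph with a root. Each working node is labeled with an attribute and has two leaving edges, labeled with 0 and 1. Each terminal node is labeled with an output. A tuple determines a \emph{computation path} from the root to a terminal node. The \emph{depth} is the maximum number of working nodes in a computation path. If the graph is a tree, it is called a \emph{decision tree}.
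\end{definition}

An attribute may be queried any number of times and in any order. We denote by $h_{SR}(S)$ the minimum depth of a decision tree solving $SR(S)$. A graph solving $SR(S)$ computes $f_S$ after its terminal nodes are relabeled. A graph with writing \cite{DM23} for this problem gives a graph for $f_S$ of the same depth with at most twice as many nodes, since it is enough to remember whether a rule has been written.

\begin{definition}
A \emph{randomized decision graph} with at most $L$ nodes and depth at most $T$ is a probability distribution over acyclic decision graphs satisfying these bounds. It \emph{computes} $f$ if, on every tuple, its output is correct with probability at least $2/3$.
\end{definition}

Here random bits occupy no memory. Acyclic graphs with coin-tossing nodes are a special case.

\begin{definition}
A \emph{quantum decision graph} of depth $T$ on $b$ qubits is given by unitary operators $U_0,\ldots,U_T$ on $b$ qubits that do not depend on the input. On a tuple $\bar\delta=(\delta_1,\ldots,\delta_n)$, it prepares the state $U_TOU_{T-1}\cdots OU_0\ket{0}$, where
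\[
O\ket{j,\beta,\gamma}=\ket{j,\beta\oplus\delta_j,\gamma}.
\]
This state is measured in the standard basis, and the output is a fixed function of the outcome. The graph computes $f$ \emph{exactly} (\emph{with bounded error}) if, on every tuple, the output is correct with probability 1 (at least $2/3$).
\end{definition}

This is the standard query model with $b$ qubits of memory. It can be drawn as a graph with $(T+1)2^b$ nodes, one for each moment and basis state, whose edges carry amplitudes; see \cite{SS05}.

\begin{exmp}
Let $S=\{(a_1=0)\wedge(a_2=0)\rightarrow1,\ (a_1=1)\wedge(a_2=1)\rightarrow1\}$. Then $f_S=1\oplus a_1\oplus a_2$ and $h_{SR}(S)=2$. Deutsch's algorithm computes $f_S$ exactly with depth 1.
\end{exmp}

\section{Auxiliary Statements}\label{S3}

In Sections \ref{S3}--\ref{S6}, we fix integers
\begin{equation}\label{E1}
t\ge26,\qquad 1\le\ell\le t,\qquad m\ge2^{10t},
\end{equation}
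and all constants hidden in $O(\cdot)$ are absolute. Denote
\[
p=2^{10t},\quad M=mp^3,\quad q=2^{t+6},\quad R=3\cdot2^t,\quad w=t\ell+31t.
\]
Let $\F$ be the field with $p$ elements. It has characteristic 2. Elements of $\F^2$ will be called \emph{points}.

\begin{definition}
A \emph{table} is a function $g:\F^2\to\F$. It is \emph{regular} if $g(x,y)=\pi(y+sx)$ for some permutation $\pi$ of $\F$ and some $s\in\F$, called the \emph{slope}.
\end{definition}

\begin{lemma}\label{L1}
(a) The slope of a regular table $g$ is the only $s$ with $g(0,s)=g(1,0)$.

(b) For an irregular table $g$, there is a set of at most four points on which no regular table agrees with $g$.

(c) Changing one value of a regular table makes it irregular.
\end{lemma}

\begin{proof}
(a) We have $g(0,y)=\pi(y)$ and $g(1,0)=\pi(s)$.

(b) If $g(0,y)=g(0,y')$ for some $y\ne y'$, take these two points. Otherwise, $g(0,\cdot)$ is a permutation, and $g(0,s)=g(1,0)$ for some $s$. Since $g$ is irregular, $g(x,y)\ne g(0,y+sx)$ for some point $(x,y)$. Take the four points in these two relations. A regular table that agrees with $g$ on the first two has slope $s$, so it has equal values at the last two.

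(c) A regular table takes each value exactly $p$ times.
\end{proof}

\begin{lemma}\label{L2}
There exists a mapping $\varphi:[M]\times\F^2\to[M]$ with the following property. For every $Q\subseteq[M]$ with $|Q|\le Rm$, fewer than $m$ indices $v$ have more than $q$ points $u$ with $\varphi(v,u)\in Q$.
\end{lemma}

\begin{proof}
It is enough to consider $|Q|=Rm$. Choose all values of $\varphi$ independently and uniformly. For fixed $Q$ and $v$, the probability that there are more than $q$ such points is at most
\[
\binom{p^2}{q}(R/p^3)^q\le(R/p)^q\le p^{-q/2}.
\]
These events are independent for different $v$. The number of ways to choose $Q$ and $m$ indices is at most $(ep^3)^{(R+1)m}\le p^{4(R+1)m}$. Since $4(R+1)<q/2$, the probability that the property fails is less than 1.
\end{proof}

We fix such a mapping $\varphi$.

A \emph{game} consists of a random variable $X$ with finitely many values, a finite set of questions (functions of $X$), a finite set of permitted sequences of questions that is closed under prefixes, and a winning condition. The condition depends on $X$ and on the sequence of questions asked. A strategy is deterministic, asks questions adaptively, and decides when to stop. We assume that it is defined, and asks a permitted sequence, for all sequences of answers. The \emph{value} of the game is the maximum probability of winning.

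The next statement is a form of the known direct product theorem for decision trees with a separate budget for each instance; see \cite{Shaltiel03}. We include the proof.

\begin{lemma}\label{L3}
Let several games have independent random variables. Suppose that a strategy interleaves their questions arbitrarily and asks a permitted sequence in each game. Then it wins all the games with probability at most the product of their values.
\end{lemma}

\begin{proof}
For a history $\eta$ of questions and answers in the $j$th game, let $W_j(\eta)$ be the maximum, over all continuations, of the conditional probability of winning this game. One more permitted question cannot increase $W_j$ in expectation. The event that a given joint history occurs is an intersection of events, one for each game. Therefore, given the joint history, the variables are independent and each is conditioned only on its own history. It follows that $\prod_jW_j$ is a supermartingale. Its initial value is the product of the values. When the strategy stops, it is an upper bound on the conditional probability of winning all the games.
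\end{proof}

In the \emph{slope game}, $s$ and $\pi$ are independent and uniform. The player asks for the values of $g(x,y)=\pi(y+sx)$ at no more than $q$ points and wins if $(0,s)$ is among them.

\begin{lemma}\label{L4}
The value of the slope game is at most $q^2/p$.
\end{lemma}

\begin{proof}
We may assume that exactly $q$ different points are asked. Let $\lambda_1,\ldots,\lambda_q$ be a uniformly random sequence of different elements of $\F$, independent of $s$. Generate $\pi$ on demand, assigning $\lambda_k$ to the $k$th new argument. Let $u_1,\ldots,u_q$ be the points that the strategy asks when the answers are $\lambda_1,\ldots,\lambda_q$. They are independent of $s$.

For two different points, the expression $y+sx$ has equal values for at most one $s$. So, for all but $\binom q2$ values of $s$, the actual play asks exactly $u_1,\ldots,u_q$. At most $q$ values of $s$ satisfy $(0,s)\in\{u_1,\ldots,u_q\}$. The probability of winning is at most $(\binom q2+q)/p\le q^2/p$.
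\end{proof}

\begin{definition}
A \emph{block} $X$ consists of four tables $g_1,\ldots,g_4$ and four functions $\rho_1,\ldots,\rho_4:\F^2\to\{0,1\}^w$. We denote by $X(u)$ the list of their eight values at the point $u$. The block is \emph{regular} if its four tables are regular. In this case, its \emph{key} is
\[
\kappa(X)=\rho_1(0,s_1)\oplus\cdots\oplus\rho_4(0,s_4),
\]
where $s_j$ is the slope of $g_j$.
\end{definition}

In the \emph{key game}, $X$ is a uniformly random regular block. The player may \emph{open} at most $q$ points $u$, learning $X(u)$, and may make at most $2^{t\ell}$ \emph{guesses} ``is $\kappa(X)=z$?''. The player wins if some guess is correct.

\begin{lemma}\label{L5}
The value of the key game is at most $p^{-3}/6$.
\end{lemma}

\begin{proof}
Consider the modified play in which every guess receives the answer ``no''. It coincides with the actual play until the first correct guess. So it is enough to bound the probability that one of its guesses is equal to the key.

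Let $E$ be the event that the modified play opens $(0,s_j)$ for all four $j$. For fixed $\rho_1,\ldots,\rho_4$, this play is a strategy for four independent slope games. By Lemmas \ref{L3} and \ref{L4}, $\Pr[E]\le(q^2/p)^4$.

Now fix the four tables and the history of the modified play. The values of $\rho_1,\ldots,\rho_4$ at unopened points remain independent and uniform. If $E$ does not hold, then the key is uniform, and it is among the guesses with probability at most $2^{t\ell-w}$. Thus the value is at most
\[
(q^2/p)^4+2^{t\ell-w}=p^{-3}\left(2^{48-2t}+2^{-t}\right)<p^{-3}/6.\qedhere
\]
\end{proof}

\section{Construction of Decision Rule Systems}\label{S4}

In this section, we define a total function $f$ and a system $S$ with $f_S=f$.

The attributes are divided into \emph{cells} $(i,v,u,z)$, where $i\in\{0,\ldots,\ell\}$ is the \emph{level}, $v\in[M]$, $u\in\F^2$, and $z\in\{0,1\}^w$. A cell contains $B=4(10t+w)$ attributes, which encode four elements of $\F$ and four words from $\{0,1\}^w$. The numbers of cells and attributes are
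\[
N=(\ell+1)Mp^22^w\qquad\text{and}\qquad n=NB.
\]

Let a tuple $\bar\delta$ be given. Level 0 is \emph{reached}, and its keys are $\kappa_0(v)=0^w$ for $v\in[M]$. Suppose that level $i$ is reached and its keys $\kappa_i(v)$ are defined. The \emph{active cell} of the triple $(i,v,u)$ is
\[
\bigl(i,\,v,\,u,\,\kappa_i(\varphi(v,u))\bigr).
\]
Let $X_{i,v}$ be the block for which $X_{i,v}(u)$ is the content of this cell. Level $i$ is \emph{regular} if all the blocks $X_{i,v}$, $v\in[M]$, are regular. In this case, if $i<\ell$, level $i+1$ is reached and its keys are
\[
\kappa_{i+1}(v)=\kappa(X_{i,v}).
\]
We put $f(\bar\delta)=0$ if all levels $0,\ldots,\ell$ are reached and regular, and $f(\bar\delta)=1$ otherwise. The function $f$ is defined on all of $\{0,1\}^n$.

Denote $D=5^{\ell+1}$.

\begin{lemma}\label{L6}
If $f(\bar\delta)=1$, then there is a set of at most $D$ active cells such that $f(\bar\delta')=1$ for every tuple $\bar\delta'$ that agrees with $\bar\delta$ on these cells.
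\end{lemma}

\begin{proof}
For each reached level $i$, we define sets $Z(i,v,u)$ of active cells. The set $Z(i,v,u)$ contains the active cell of $(i,v,u)$. If $i>0$, let $v'=\varphi(v,u)$ and let $s_1,\ldots,s_4$ be the slopes of the block $X_{i-1,v'}$. Then $Z(i,v,u)$ also contains the sets $Z(i-1,v',u')$ for the points $u'=(1,0),(0,s_1),\ldots,(0,s_4)$. We have $|Z(i,v,u)|\le1+5+\cdots+5^i<D/4$.

Let $f(\bar\delta')=0$ and let $\bar\delta'$ agree with $\bar\delta$ on $Z(i,v,u)$. We show by induction on $i$ that $(i,v,u)$ has the same active cell for both tuples. This is true for $i=0$. For $i>0$, the inductive hypothesis implies that the blocks $X_{i-1,v'}$ of the two tuples agree at the listed points. Both blocks are regular. By Lemma \ref{L1}(a), they have the same slopes and hence the same key, as required.

For $\bar\delta$, some block $X_{i,v}$ of a reached level contains an irregular table. Take the points $u$ given by Lemma \ref{L1}(b) and the union of the corresponding sets $Z(i,v,u)$. If $\bar\delta'$ agreed with $\bar\delta$ on this union and $f(\bar\delta')=0$, then a regular table would agree with the irregular one at these points. This is impossible.
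\end{proof}

The system $S=S(t,\ell,m)$ consists of all rules with decision 1 whose left-hand side fixes the contents of at most $D$ cells, mentions no other attributes, and implies $f=1$. By Lemma \ref{L6}, $f_S=f$.

\begin{theorem}\label{T1}
Let $t,\ell,m$ satisfy (\ref{E1}) and $S=S(t,\ell,m)$. Then

(a) $n(S)=n$ and $m2^{t\ell}\le n\le m2^{t\ell+O(t)}$.

(b) $d(S)\le4\cdot5^{\ell+1}\log n$ and $n^{5^\ell}\le|S|\le n^{5^{\ell+2}}$.

(c) $m\le h_{SR}(S)\le m2^{O(t)}$.
\end{theorem}

\begin{proof}
(a) For any $v$, zero contents of the cells $(0,v,(0,0),0^w)$ and $(0,v,(0,1),0^w)$ imply $f=1$. These two cells, together with any $D-2$ other cells with any contents, give a rule from $S$. Since $v$ is arbitrary, every attribute occurs in $S$ with both values. The bounds follow from the formula for $n$.

(b) We have $2^B=(p2^w)^4\le n^4$. Therefore $d(S)\le DB\le4D\log n$ and $|S|\le(N2^B)^D\le n^{5D}$. From $D\le p$ and $B\le2^w$ it follows that $N\ge D^2B$, that is, $N/D\ge\sqrt n$. Counting the rules from part (a), we obtain
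\[
|S|\ge\binom{N-2}{D-2}\ge(N/D)^{D-2}\ge n^{5^\ell}.
\]

(c) A decision tree reads all active cells level by level. If a level is irregular, it returns the rule given by Lemma \ref{L6}. If all levels are regular, it returns the empty set. Its depth is at most $(\ell+1)Mp^2B=m2^{O(t)}$.

For the lower bound, take a tuple with $f=0$. Such tuples are obtained by filling the active cells with regular blocks level by level. By Lemma \ref{L1}(c), changing one bit of a table value in any active cell changes $f$. So at least $M$ attributes must be queried.
\end{proof}

\section{Construction of Quantum Decision Graphs}\label{S5}

In this section, we show that a quantum graph can access an active cell of level $i$ with $2^{O(i)}B$ queries without storing the keys of a level.

Let $\chi:\F\to\{-1,1\}$ be a nontrivial additive character. Then $\sum_x\chi(\alpha x)=0$ for $\alpha\ne0$. The operator $\Phi\ket{x}=p^{-1/2}\sum_\alpha\chi(\alpha x)\ket\alpha$ is unitary and satisfies $\Phi^2=I$. For a table $g$, let $\Delta_g\ket u=\chi(g(u))\ket u$ and
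\[
H_g=(\Phi\otimes\Phi)\,\Delta_g\,(\Phi\otimes\Phi).
\]
Note that $H_g^2=I$. The following lemma is a version of the one-query algorithm from \cite{BCW02}.

\begin{lemma}\label{L7}
If $g$ is regular with slope $s$, then $H_g\ket{0,0}$ is supported on basis states $\ket{\alpha,\beta}$ with $\beta\ne0$ and $\alpha/\beta=s$.
\end{lemma}

\begin{proof}
After the substitution $r=y+sx$, the amplitude of $\ket{\alpha,\beta}$ is
\[
\frac1{p^2}\sum_{x,y}\chi\bigl(g(x,y)+\alpha x+\beta y\bigr)
=\frac1{p^2}\sum_r\chi\bigl(\pi(r)+\beta r\bigr)\sum_x\chi\bigl((\alpha+\beta s)x\bigr).
\]
The sum over $x$ is zero unless $\alpha=\beta s$. The sum over $r$ is zero for $\beta=0$, because $\pi$ is a permutation.
\end{proof}

By a \emph{circuit} we mean a sequence of queries and unitary operators that do not depend on the input. Addition of words below is bitwise addition modulo 2.

\begin{lemma}\label{L8}
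For $i=0,\ldots,\ell$, there is a circuit $C_i$ with at most $81^iB$ queries on $O((i+1)\log n)$ qubits such that, for every tuple for which level $i$ is reached,
\[
C_i\ket{v,u,\gamma}\ket0=\ket{v,u,\gamma\oplus X_{i,v}(u)}\ket0 .
\]
\end{lemma}

\begin{proof}
The circuit $C_0$ adds the content of the cell $(0,v,u,0^w)$ to $\gamma$ with $B$ queries.

Suppose that $C_i$ is constructed and level $i+1$ is reached. Then all blocks of level $i$ are regular. We first describe how to add $\kappa_{i+1}(v')$ to a register $z$, where $v'$ is stored in another register. Let $g_j$, $\rho_j$, and $s_j$ refer to the block $X_{i,v'}$. The operator $\Delta_{g_j}$, and hence $H_{g_j}$, needs two calls to $C_i$: read $X_{i,v'}(u)$ into a zero register, apply the sign, and erase this register by the second call. For $j=1,\ldots,4$, perform the following steps.

\begin{enumerate}
\item Apply $H_{g_j}$ to two auxiliary registers in the state $\ket{0,0}$. Add the ratio $\alpha/\beta$ of their contents (zero if $\beta=0$) to a slope register, which is initially zero. Apply $H_{g_j}$ again.

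\item With $s$ the content of the slope register, read $X_{i,v'}(0,s)$ by $C_i$, add $\rho_j(0,s)$ to $z$, and erase what was read by a second call.

\item Repeat step 1.
\end{enumerate}

By Lemma \ref{L7}, the ratio in step 1 is $s_j$ on the whole support. So step 1 adds $s_j$ to the slope register and returns the auxiliary registers exactly to $\ket{0,0}$. Step 2 adds $\rho_j(0,s_j)$ to $z$, and step 3 clears the slope register. In total, we add the key with $4(4+2+4)=40$ calls and no change of phase. By linearity, this also works on superpositions of $v'$ and $z$.

The circuit $C_{i+1}$ computes $v'=\varphi(v,u)$, adds $\kappa_{i+1}(v')$ to a zero register $z$, and adds the content of the cell $(i+1,v,u,z)$ to $\gamma$. Then it erases $z$ by adding the key again and erases $v'$. It makes at most $80\cdot81^iB+B\le81^{i+1}B$ queries. All calls to $C_i$ use the same work space, so only $O(\log n)$ new qubits are needed.
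\end{proof}

\begin{theorem}\label{T2}
Let $t,\ell,m$ satisfy (\ref{E1}) and $S=S(t,\ell,m)$. Then $f_S$ is computed by quantum decision graphs on $O(\ell\log n)$ qubits

(a) exactly, with depth $m2^{O(t)}$;

(b) with bounded error, with depth $\sqrt m\,2^{O(t)}$.
\end{theorem}

\begin{proof}
(a) Each level has its own counter, initially zero, with range $0,\ldots,Mp^8$. We process the levels $i=0,\ldots,\ell$ in this order. For each $v\in[M]$ and each quadruple of points, read the four values of $X_{i,v}$ by $C_i$. Increase the $i$th counter if, for some $j$, no regular table agrees with $g_j$ at these points. Then erase the four values. At the end, output 1 if and only if some counter is nonzero.

If $f=0$, then all calls work as in Lemma \ref{L8} and all counters remain zero. If $f=1$, let $i$ be the first irregular level. It is reached, so all calls up to the end of its processing work correctly. By Lemma \ref{L1}(b), the $i$th counter then holds a definite nonzero value. Later calls may behave arbitrarily, but they do not act on this counter. So the output is 1 with certainty. The depth is at most $8(\ell+1)Mp^881^\ell B=m2^{O(t)}$.

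(b) Let level $i$ be reached. Perform the count from part (a) for a single index $v$ stored in a register, record whether the result is nonzero, and undo the count. This implements exactly, with $2^{O(t)}$ queries, a query to the bit ``$X_{i,v}$ is irregular''.

Grover's search \cite{BBHT98} computes the disjunction of $M$ bits with $O(\sqrt M)$ such queries and $O(\log M)$ additional qubits. It returns 0 with certainty if all bits are zero, and returns 1 with probability at least $2/3$ otherwise. Run this search for $i=0,\ldots,\ell$ in separate registers and output the disjunction of the results. If $f=0$, then all results are 0. If $f=1$, then the result for the first irregular level is 1 with probability at least $2/3$, whatever happens later.
\end{proof}

\begin{remark}\label{R1}
These graphs have $n^{O(\ell)}$ nodes, which is polynomial in $|S|$ by Theorem \ref{T1}(b). The exact graph can also solve $SR(S)$. For each level, record the first quadruple that increases the counter, and store the names and contents of the cells in the corresponding sets $Z(i,v,u)$. They are found by the procedures from Lemma \ref{L8}. The record of the first level with a nonzero counter is a realizable rule. This takes $2^{O(t)}$ more queries and $O(5^\ell\log n)=O(\log|S|)$ qubits, so the size remains polynomial.
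\end{remark}

\section{Lower Bounds for Randomized Decision Graphs}\label{S6}

In this section, we show that every level multiplies the classical depth by $2^t$. Denote $T=m2^{t\ell}$.

We use the following \emph{random tuple}. Choose the blocks $X_{i,v}$, for $0\le i\le\ell$ and $v\in[M]$, independently and uniformly among regular blocks. Put $\kappa_0(v)=0^w$ and $\kappa_{i+1}(v)=\kappa(X_{i,v})$. Write $X_{i,v}(u)$ into the cell $(i,v,u,\kappa_i(\varphi(v,u)))$, and fill all other cells with zeros. The chosen blocks are then the blocks of this tuple in the sense of Section \ref{S4}, and $f=0$. Note that $\kappa_{i+1}(v)$ depends only on $X_{i,v}$.

A \emph{segment} is a sequence of consecutive queries in a computation path. A query to an attribute of the active cell of $(i,v,u)$ \emph{uses the key} with index $\varphi(v,u)$ at level $i$. Other queries use no key. Keys are counted by their indices, without repetitions. A segment is \emph{$i$-rich} if it uses at least $3m$ keys of level $i$.

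\begin{lemma}\label{L9}
Let $0\le i<\ell$ and let $\Gamma$ be a decision tree of depth at most $T$. For the random tuple, with probability at least $1-2^{-m}$, every $(i+1)$-rich initial segment of the computation path of $\Gamma$ uses more than $Rm$ keys of level $i$.
\end{lemma}

\begin{proof}
Fix the blocks of all levels except $i$. This fixes the keys of all levels except $i+1$. The blocks $X_{i,v}$, $v\in[M]$, remain independent. We regard them as the variables of $M$ key games, for the moment without limits on the number of questions, and simulate the queries of $\Gamma$ as follows.

\begin{itemize}
\item For a query to the active cell of $(i,v,u)$, whose position is fixed, open $u$ in the game $v$, unless it is already open.

\item For a query to a cell $(i+1,v',u,z)$, guess $z$ in the game $\varphi(v',u)$. If the guess is correct, the cell contains the fixed word $X_{i+1,v'}(u)$. Otherwise, it contains zeros.

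\item The answers to all other queries are fixed.
\end{itemize}

The key with index $v$ at level $i+1$ is used exactly when a correct guess is made in the game $v$.

Suppose that some $(i+1)$-rich initial segment uses a set $Q$ of at most $Rm$ keys of level $i$. Every point $u$ opened in a game $v$ during this segment satisfies $\varphi(v,u)\in Q$. By Lemma \ref{L2}, fewer than $m$ games have more than $q$ opened points. There are at most $T$ guesses, so fewer than $m$ games have more than $2^{t\ell}$ guesses. At least $3m$ games have a correct guess. Hence there is a set $V$ of $m$ games that are all won during this segment within the limits of the key game.

For a fixed set $V$, fix also the blocks $X_{i,v}$ with $v\notin V$. Run the simulation and stop just before a limit would be exceeded in a game from $V$. If $V$ has the above property, this strategy wins all games from $V$. By Lemmas \ref{L3} and \ref{L5}, this happens with probability at most $(p^{-3}/6)^m$. Summing over $V$, we bound the probability of failure by
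\[
\binom Mm\left(\frac{p^{-3}}6\right)^m\le\left(\frac e6\right)^m\le2^{-m}.\qedhere
\]
\end{proof}

\begin{theorem}\label{T3}
Let $t,\ell,m$ satisfy (\ref{E1}) and $S=S(t,\ell,m)$. Then every randomized decision graph that computes $f_S$ and has at most $2^{m/2}$ nodes has depth greater than $m2^{t\ell}$.
\end{theorem}

\begin{proof}
Assume that such a graph of depth at most $T$ exists. Consider any value of the random tuple and any active cell of level $\ell$. By Lemma \ref{L1}(c), changing one bit of a table value in this cell changes $f$ from 0 to 1. The probability of the output 0 must then drop from at least $2/3$ to at most $1/3$. So this bit is queried on the original tuple with probability at least $1/3$. By averaging, there is a deterministic graph $G$, with at most $2^{m/2}$ nodes and depth at most $T$, that queries in expectation at least $1/3$ of the $Mp^2$ active cells of level $\ell$.

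For each node of $G$, the first $T$ queries made when starting from this node form a decision tree. Apply Lemma \ref{L9} to all these trees and all $i<\ell$. Every segment of the computation path of $G$ is an initial segment for one of the trees. Therefore, except with probability $\ell2^{m/2}2^{-m}<1/10$, the following holds:
\begin{equation}\label{E2}
\text{for all $i<\ell$, each $(i+1)$-rich segment uses more than $2^t\cdot3m$ keys of level $i$.}
\end{equation}

Let (\ref{E2}) hold. Cut an $(i+1)$-rich segment each time the number of keys of level $i$ used since its beginning reaches a new multiple of $3m$. We obtain $2^t$ disjoint $i$-rich segments. By induction, an $\ell$-rich segment contains $2^{t\ell}$ disjoint $0$-rich segments, and hence at least $3m2^{t\ell}>T$ queries. So the whole computation path uses fewer than $3m\le Rm$ keys of level $\ell$. By Lemma \ref{L2}, it queries at most $mp^2+Mq$ active cells of this level. Their fraction is at most $p^{-3}+q/p^2<1/10$.

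Thus the expected fraction is less than $1/10+1/10<1/3$, a contradiction.
\end{proof}

\begin{remark}\label{R2}
A deterministic graph can find a key by reading the points $(1,0)$ and $(0,y)$, $y\in\F$, of its block and applying Lemma \ref{L1}(a). This takes $p+1$ recursive accesses instead of a constant number. It computes $f_S$ with $n^{O(\ell)}$ nodes and depth $m2^{O(t\ell)}$. So the bound of Theorem \ref{T3} is tight up to the constant in the exponent. In particular, the memory of the quantum graphs is, up to a constant factor, sufficient for a slow classical computation.
\end{remark}

\section{Comparison of Classical and Quantum Graphs}\label{S7}

In this section, we choose the parameters. Let $c\ge5$ be an absolute constant such that all terms $O(t)$ in the exponents in Theorems \ref{T1} and \ref{T2} are at most $ct$. Then the bound of Theorem \ref{T3} is at least $n2^{-ct}$. Constants hidden in the asymptotic notation may now depend on $\varepsilon$.

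\begin{theorem}\label{T4}
For every $\varepsilon\in(0,1/2)$, there is a sequence of decision rule systems $S$ with binary attributes and $h=h_{SR}(S)\to\infty$ such that

(a) $n=n(S)=h^{\Theta(\log h)}$, $d(S)\le h^\varepsilon$, and $\log|S|\le h^\varepsilon$.

(b) The total function $f_S$ is computed by quantum decision graphs on $O(\log^3h)$ qubits, exactly with depth at most $h^{1+\varepsilon}$ and with bounded error with depth at most $h^{1/2+\varepsilon}$. These graphs have $|S|^{O(1)}$ nodes.

(c) Every randomized decision graph that computes $f_S$ and has at most $2^{h^{1-\varepsilon}}$ nodes has depth at least $n/h^\varepsilon$.
\end{theorem}

\begin{proof}
Let $\lambda=\lceil2c/\varepsilon\rceil$ and $S=S(t,t,2^{\lambda t})$ for all sufficiently large $t$. Conditions (\ref{E1}) hold since $\lambda\ge10$. By Theorem \ref{T1}, $m\le h\le m2^{ct}$, where $m=2^{\lambda t}$. Therefore $\log h=\Theta(t)$ and $2^{ct}\le h^{\varepsilon/2}$. Also, $\log n=t^2+O(t)$.

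(a) It remains to note that $d(S)$ and $\log|S|$ are $O(5^tt^2)$, which is at most $2^{ct}$ for large $t$.

(b) This follows from Theorem \ref{T2} and Remark \ref{R1}, because $\ell\log n=O(t^3)$.

(c) For large $t$, we have $m/2\ge h^{1-\varepsilon/2}/2\ge h^{1-\varepsilon}$. By Theorem \ref{T3}, the depth is at least $n2^{-ct}\ge n/h^\varepsilon$.
\end{proof}

For these systems, every graph of size polynomial in the size of $S$ satisfies the condition in part (c) when $h$ is large. So no classical graph for $SR(S)$, even a randomized one or one with writing, has both polynomial size and depth polynomial in $h$. By Remark \ref{R1}, an exact quantum graph has both. In terms of $n$, part (b) gives depth $2^{O(\sqrt{\log n})}$ on $O(\log^{3/2}n)$ qubits, and part (c) gives depth $n^{1-o(1)}$.

\begin{theorem}\label{T5}
For every $\varepsilon\in(0,1/2)$, there are $\gamma>0$ and a sequence of decision rule systems $S$ with $n\to\infty$ binary attributes such that

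(a) $|S|=n^{O(1)}$ and $d(S)=O(\log n)$.

(b) The total function $f_S$ is computed exactly by a quantum decision graph of depth at most $n^\varepsilon$ on $O(\log n)$ qubits.

(c) Every randomized decision graph that computes $f_S$ and has at most $2^{n^\gamma}$ nodes has depth at least $n^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
Fix $\ell=\lceil(c+10)/\varepsilon\rceil$ and let $S=S(t,\ell,2^{10t})$ for $t\ge\max\{\ell,26\}$. By Theorem \ref{T1}, $2^{t\ell}\le n\le2^{(\ell+c+10)t}$, and part (a) holds. Since $m2^{ct}=2^{(c+10)t}\le n^\varepsilon$, part (b) follows from Theorem \ref{T2}. For $\gamma=1/(\ell+c+10)$, we have $n^\gamma\le2^t\le m/2$. By Theorem \ref{T3}, the depth in part (c) is at least $n2^{-ct}\ge n^{1-\varepsilon}$.
\end{proof}

\begin{remark}\label{R3}
The gap in Theorem \ref{T4} is quasi-polynomial, and it cannot be more than quasi-polynomial when the number of qubits is polylogarithmic in the depth. Indeed, the amplitudes of a quantum graph of depth $k\ge2$ on $b$ qubits can be approximated by multiplying its matrices recursively. This takes $2^{O(b\log k)}$ queries and $(b\log k)^{O(1)}$ bits of memory; compare \cite{Watrous03}.
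\end{remark}

\section{Conclusion}\label{S8}

We studied the simultaneous minimization of the depth and the number of nodes in decision graphs for decision rule systems. For the systems constructed here, exact quantum graphs have polynomial size and depth close to the minimum depth of a decision tree. Classical graphs must either use nearly as much memory as this tree or make nearly as many queries as there are attributes. Hence a quantum speedup for a total function can be superpolynomial once memory is taken into account. We do not know whether it can be exponential for quantum graphs with more qubits.

\begin{thebibliography}{99}

\bibitem{ABK16} Aaronson, S., Ben-David, S., Kothari, R.: Separations in query complexity using cheat sheets. In: STOC 2016

\bibitem{ABKRT21} Aaronson, S., Ben-David, S., Kothari, R., Rao, S., Tal, A.: Degree vs.\ approximate degree and quantum implications of Huang's sensitivity theorem. In: STOC 2021

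\bibitem{AW02} Ambainis, A., Watrous, J.: Two-way finite automata with quantum and classical states. Theor. Comput. Sci. \textbf{287} (2002)

\bibitem{BBCMW01} Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R.: Quantum lower bounds by polynomials. J. ACM \textbf{48} (2001)

\bibitem{BCW02} de Beaudrap, J.N., Cleve, R., Watrous, J.: Sharp quantum versus classical query complexity separations. Algorithmica \textbf{34} (2002)

\bibitem{BV97} Bernstein, E., Vazirani, U.: Quantum complexity theory. SIAM J. Comput. \textbf{26} (1997)

\bibitem{BI87} Blum, M., Impagliazzo, R.: Generic oracles and oracle classes. In: FOCS 1987

\bibitem{BC82} Borodin, A., Cook, S.: A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput. \textbf{11} (1982)

\bibitem{BDJ26} Bouland, A., Ding, M., Jain, S.: Exponential quantum space advantage in random data streams. arXiv:2610.03645 (2026)

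\bibitem{BBHT98} Boyer, M., Brassard, G., H{\o}yer, P., Tapp, A.: Tight bounds on quantum searching. Fortschr. Phys. \textbf{46} (1998)

\bibitem{Dinur20} Dinur, I.: Tight time-space lower bounds for finding multiple collision pairs and their applications. In: EUROCRYPT 2020

\bibitem{DM23} Durdymyradov, K., Moshkov, M.: Construction of decision trees and acyclic decision graphs from decision rule systems. arXiv:2305.01721 (2023)

\bibitem{DNW05} Dwork, C., Naor, M., Wee, H.: Pebbling and proofs of work. In: CRYPTO 2005

\bibitem{GJX26} Gao, M., Ji, Z., Xie, Z.: Quantum query advantage requires space. arXiv:2609.29497 (2026)

\bibitem{HHL26} Hao, Z., Huang, Z., Liu, Q.: On the need for (quantum) memory with short outputs. arXiv:2602.23763 (2026)

\bibitem{LeGall06} Le Gall, F.: Exponential separation of quantum and classical online space complexity. arXiv:quant-ph/0606066 (2006)

\bibitem{LT82} Lengauer, T., Tarjan, R.E.: Asymptotically tight bounds on time-space trade-offs in a pebble game. J. ACM \textbf{29} (1982)

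\bibitem{Nisan91} Nisan, N.: CREW PRAMs and decision trees. SIAM J. Comput. \textbf{20} (1991)

\bibitem{Sauerhoff05} Sauerhoff, M.: Quantum vs.\ classical read-once branching programs. arXiv:quant-ph/0504198 (2005)

\bibitem{SS05} Sauerhoff, M., Sieling, D.: Quantum branching programs and space-bounded nonuniform quantum complexity. Theor. Comput. Sci. \textbf{334} (2005)

\bibitem{Say26} Say, A.C.C.: Subexponential-time quantum advantage beyond double-logarithmic space. arXiv:2601.16695 (2026)

\bibitem{Shaltiel03} Shaltiel, R.: Towards proving strong direct product theorems. Comput. Complex. \textbf{12} (2003)

\bibitem{Watrous03} Watrous, J.: On the complexity of simulating space-bounded quantum computations. Comput. Complex. \textbf{12} (2003)

\bibitem{Zhao26} Zhao, H., Zlokapa, A., Neven, H., Babbush, R., Preskill, J., McClean, J.R., Huang, H.-Y.: Exponential quantum advantage in processing massive classical data. arXiv:2604.07639 (2026)

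\end{thebibliography}

\end{document}
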